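# A Short Proof of the Exponential Tail Bound under Variance Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Drift analysis turns information about single iterations of a randomised algorithm into bounds on its runtime. Lehre and Lin showed that the hitting time $T$ of a process on $[0,b]$ has an exponential tail, even under negative drift, provided that the second moment of the steps outweighs the drift by a margin $\delta$. Their proof combines the additive drift theorem, optional stopping, Markov's inequality and an induction over restarts. This paper replaces all four by one inequality between expectations and one elementary integral. The result is $\Pr(T\ge\tau)\le e^{1-\tau\delta/b^2}$ for all $\tau>0$. It improves the decay rate by a factor of $e$ and needs neither a finite state space nor a step-size condition.

The published bound $e^{-\tau\delta/(eb^2)}$ is stated for all $\tau>0$, but is false for small $\tau$. Our result implies it for all $\tau\ge\frac{e}{e-1}\,b^2/\delta$, and we show that it fails at every smaller multiple of $b^2/\delta$.

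## 1 Introduction

A drift theorem bounds the time that a random process needs to reach a target in terms of its expected progress per step. The basic example is the additive drift theorem [He and Yao, 2001], which bounds the expected runtime by the initial distance divided by the drift. To decide how long to run an algorithm, one also needs the probability that a run lasts much longer than expected.

This question is less straightforward when the process has no drift towards the target and gets there through its fluctuations. Random 2-SAT [Papadimitriou, 1991] and some coevolutionary algorithms [Hevia Fajardo et al., 2023] behave in this way. The main theorem of [Lehre and Lin, 2024] gives an exponential tail for such processes. Our aim is to prove it with as little machinery as possible.

### 1.1 Related Works

[Kötzing, 2016] derived tail bounds from the Azuma–Hoeffding inequality, including a polynomial tail for processes dominated by their variance. [Hevia Fajardo et al., 2023] bounded expected runtimes when variance has to overcome negative drift. [Lehre and Lin, 2024] obtained the exponential tail in that setting by a restart argument, following [Menshikov et al., 2016]. The same argument is classical for Markov chains [Aldous and Fill, 2002, Chapter 2].

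Our proof borrows several ideas, although it invokes no earlier theorem. The quadratic potential is the one used by Lehre and Lin. The inequality between the expected loss of potential and the probability of survival opens the elementary proof of the additive drift theorem in [Lengler and Steger, 2018]; see also [Lengler, 2020]. Reading a tail bound off the expected potential is the approach to multiplicative drift in [Doerr and Goldberg, 2013]. The comparison with an integral comes from variable drift [Mitavskiy et al., 2009; Johannsen, 2010].

The shape of our bound is known in reliability theory. There, $e^{1-\tau/\mu}$ bounds the tail of a lifetime with mean $\mu$ under a condition on its mean residual life [Klefsjö, 1982].

### 1.2 Our Contributions

The proof rests on one observation. Scale the potential to $[0,1]$, and let $p$ be the unknown probability of surviving until time $\tau$. At each earlier time, the probability of survival is at least $p$, and it is also at least the expected remaining potential. The expected potential is therefore a *deterministic* sequence whose decrease at height $u$ is at least a constant times $\max\{u,p\}$. Integrating the reciprocal of this function bounds $p$.

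The complete proof is in Appendix A.1. The other results show what the argument gives for further types of drift and that its constants are optimal. The main proof does not depend on them.

## 2 Preliminaries

All processes are adapted to a filtration $(\mathcal F_t)_{t\ge0}$, and $\mathrm E_t$ denotes expectation conditional on $\mathcal F_t$. A stopping time $T$ takes values in $\{0,1,2,\dots\}\cup\{\infty\}$. A condition imposed "for $t<T$" must hold almost surely on the event $\{t<T\}$, for every $t$, and likewise for $t\le T$. In particular, "$\mathrm E_t(Z)\ge\delta$ for $t<T$" means $\mathrm E_t(Z\,\mathbf 1_{\{T>t\}})\ge\delta\,\mathbf 1_{\{T>t\}}$.

For a real-valued process $(X_t)_{t\ge0}$, put $\Delta_t:=X_{t+1}-X_t$. Given $b,\delta>0$, we consider the following conditions.

- **(A1)** $\mathrm E_t\big(\Delta_t^2-2\Delta_t(b-X_t)\big)\ge\delta$ for $t<T$.
- **(A2)** $0\le X_t\le b$ for $t\le T$.
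- **(A3)** The state space is finite, and there are $r,\eta>0$ such that $\Pr(T>t,\ |\Delta_t|\ge j\mid\mathcal F_t)\le r/(1+\eta)^j$ for all $j,t\ge0$.

### 2.1 Previous Works and Discussion

Let $T=\inf\{t\ge0\mid X_t\le0\}$. Theorem 1 of [Lehre and Lin, 2024] assumes (A1)–(A3) and asserts that, for all $\tau>0$,

$$\Pr(T>\tau)\le e^{-\tau\delta/(eb^2)}.\tag{1}$$

Some restriction on $\tau$ is necessary. For an integer $b\ge2$, the deterministic process $X_t=\max\{b-t,0\}$ satisfies all three conditions with $\delta=1$, yet $\Pr(T>b-1)=1$.

The restart argument is the simplest earlier proof that we know of. Even in its leanest form, it has three stages:

1. A conditional additive drift theorem bounds the expected remaining time by $b^2/\delta$ after every history.
2. A conditional Markov inequality shows that a block of length $eb^2/\delta$ is survived with probability at most $1/e$.
3. An induction over the blocks multiplies these probabilities.

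This proves

$$\Pr(T>\tau)\le e^{-\lfloor\tau\delta/(eb^2)\rfloor}.\tag{2}$$

The last step of the published proof drops the rounding, which explains the failure of (1) for small $\tau$. We will obtain (2) for every $\tau$, and (1) for exactly those values of $\tau\delta/b^2$ at which it is valid in general.

## 3 A Telescoping Method for the Upper Tail

### 3.1 Variance against Negative Drift

We first state the bound for a potential with values in $[0,1]$.

**Lemma 1.** *Let $(Y_t)_{t\ge0}$ be a process, $T$ a stopping time and $\lambda>0$. Suppose that $0\le Y_t\le1$ for $t\le T$, and $\mathrm E_t(Y_t-Y_{t+1})\ge\lambda$ for $t<T$. Then $\Pr(T\ge\tau)\le e^{1-\lambda\tau}$ for all $\tau>0$.*

The proof follows the numbers $y_t=\mathrm E(Y_t\mathbf 1_{\{T>t\}})$. With $p=\Pr(T\ge\tau)$, they fall by at least $\lambda\max\{y_t,p\}$ in each step before time $\tau$. Since they stay in $[0,1]$, this forces $\lambda\tau\le\int_0^1 du/\max\{u,p\}=1+\ln(1/p)$.

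Condition (A1) says precisely that the potential $Y_t=1-(b-X_t)^2/b^2$ has drift at least $\delta/b^2$. This gives the main theorem.

**Theorem 1.** *Let $(X_t)_{t\ge0}$ be a real-valued process and $T=\inf\{t\ge0\mid X_t\le0\}$. If (A1) and (A2) hold, then for all $\tau>0$,*

$$\Pr(T\ge\tau)\le e^{1-\tau\delta/b^2}.\tag{3}$$

*In particular, (1) holds for all $\tau\ge\frac{e}{e-1}\,b^2/\delta$, and (2) holds for all $\tau>0$.*

The argument looks at finitely many steps of a bounded process. It never needs to show that $T$ is finite or to estimate its expectation, and condition (A3) plays no role.

### 3.2 Standard Variance Drift

Other potentials in Lemma 1 cover non-negative drift and zero drift.

**Corollary 2.** *Let $T$ be a stopping time such that (A2) holds, and suppose that $\mathrm E_t(\Delta_t^2)\ge\delta$ for $t<T$. Let $\tau>0$.*

1. *If $\mathrm E_t(\Delta_t)\ge0$ for $t<T$, then $\Pr(T\ge\tau)\le e^{1-\tau\delta/b^2}$.*
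2. *If $\mathrm E_t(\Delta_t)=0$ for $t<T$, then $\Pr(T\ge\tau)\le e^{1-4\tau\delta/b^2}$.*

Typically, $T$ is the hitting time of $b$ in the first case and of $\{0,b\}$ in the second. The corresponding decay rates in [Lehre and Lin, 2024] are $\delta/(eb^2)$ and $2\delta/(eb^2)$.

### 3.3 Standard Drift

For positive drift, a linear potential suffices.

**Corollary 3.** *Let $T$ be a stopping time such that (A2) holds, and suppose that $\mathrm E_t(\Delta_t)\ge\varepsilon>0$ for $t<T$. Then $\Pr(T\ge\tau)\le e^{1-\tau\varepsilon/b}$ for all $\tau>0$.*

Here the earlier rate is $\varepsilon/(eb)$. Unlike their counterparts in [Lehre and Lin, 2024], both corollaries list (A2) as a hypothesis, and it cannot simply be omitted. A process that waits at $0$ and jumps to $1$ with probability $1/2$ per step has drift and second moment $1/2$ until it jumps. Its hitting time of $[b,\infty)$ is the same however small $b\in(0,1)$ is.

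### 3.4 Tightness

The inequality behind Lemma 1 also determines the exact worst case for every choice of parameters. We may assume $\delta\le b^2$, since otherwise (A1) and (A2) force $T=0$ almost surely.

**Theorem 4.** *Let $\lambda=\delta/b^2\in(0,1]$ and $k=\lfloor1/\lambda\rfloor$, and let $n\ge1$ be an integer. Among all processes as in Theorem 1, the largest value of $\Pr(T\ge n)$ is*

$$\begin{cases}1&\text{if }n\le k,\\[2pt] (1-\lambda)^{n-k}/(k\lambda)&\text{if }n>k.\end{cases}$$

*It is attained by a process that also satisfies (A3). Consequently, for every $x>0$, the supremum of $\Pr(T>xb^2/\delta)$ over all $b,\delta$ and all processes satisfying (A1)–(A3) equals $\min\{1,e^{1-x}\}$.*

Thus (3), capped at $1$, is the best possible bound in terms of $x=\tau\delta/b^2$. For $0<x<e/(e-1)$ we have $\min\{1,e^{1-x}\}>e^{-x/e}$. So (1) has a counterexample at every value of $x$ outside the range given in Theorem 1.

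## 4 Application to Random 2-SAT

While the formula is unsatisfied, the algorithm of [Papadimitriou, 1991] takes a violated clause and flips the variable of one of its two literals, chosen uniformly at random. We use this example from [Lehre and Lin, 2024] to illustrate the bound.

**Theorem 5.** *On a satisfiable 2-SAT formula with $N$ variables, and for every $s>0$, the algorithm makes at least $sN^2$ flips with probability at most $e^{1-s}$.*

## 5 Conclusion

The exponential tail under variance drift follows from the decay of a single sequence of expectations. This removes the need for optional stopping and restarts, and it gives the optimal constants. The extremal processes in Theorem 4 may cross the whole interval in one step, so better constants remain possible when the steps are much smaller than $b$.

## A Omitted Proofs

### A.1 The Main Theorem

**Proof of Lemma 1.** Put $p:=\Pr(T\ge\tau)$, $n:=\lceil\tau\rceil$ and $y_t:=\mathrm E(Y_t\mathbf 1_{\{T>t\}})\in[0,1]$. Let $0\le t<n$ be an integer. Then $\Pr(T>t)\ge p$ because $t<\tau$, and $\Pr(T>t)\ge y_t$ because $Y_t\le1$ on $\{T>t\}$. Since $Y_{t+1}\ge0$ on $\{T=t+1\}$, the drift condition gives

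$$y_t-y_{t+1}\ \ge\ \mathrm E\big((Y_t-Y_{t+1})\mathbf 1_{\{T>t\}}\big)\ \ge\ \lambda\Pr(T>t)\ \ge\ \lambda\max\{y_t,p\}.\tag{4}$$

We may assume $p>0$. Then $1\ge y_0>y_1>\dots>y_n\ge0$. As $1/\max\{u,p\}$ is non-increasing in $u$,

$$\lambda\tau\ \le\ \lambda n\ \le\ \sum_{t=0}^{n-1}\frac{y_t-y_{t+1}}{\max\{y_t,p\}}\ \le\ \int_0^1\frac{du}{\max\{u,p\}}\ =\ 1+\ln\frac1p .$$

Hence $p\le e^{1-\lambda\tau}$. ∎

**Proof of Theorem 1.** Let $Y_t:=1-(b-X_t)^2/b^2$. By (A2), $0\le Y_t\le1$ for $t\le T$. Moreover,

$$b^2(Y_t-Y_{t+1})=(b-X_t-\Delta_t)^2-(b-X_t)^2=\Delta_t^2-2\Delta_t(b-X_t).\tag{5}$$

By (A1), Lemma 1 applies with $\lambda=\delta/b^2$, which proves (3).

Write $x=\tau\delta/b^2$. If $x\ge e/(e-1)$, then $1-x\le-x/e$, so (1) and (2) follow. For smaller $x$, the right-hand side of (2) is $1$. ∎

### A.2 The Remaining Results

**Proof of Corollary 2.** For the first part, take $Y_t=1-X_t^2/b^2$. Then $b^2(Y_t-Y_{t+1})=\Delta_t^2+2X_t\Delta_t$, so Lemma 1 applies with $\lambda=\delta/b^2$.

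For the second part, take $Y_t=4X_t(b-X_t)/b^2$. Then $\frac{b^2}{4}(Y_t-Y_{t+1})=\Delta_t^2+(2X_t-b)\Delta_t$, so Lemma 1 applies with $\lambda=4\delta/b^2$. In both cases, (A2) gives $0\le Y_t\le1$ for $t\le T$. ∎

**Proof of Corollary 3.** Apply Lemma 1 to $Y_t=1-X_t/b$ with $\lambda=\varepsilon/b$. ∎

**Proof of Theorem 4.** *Upper bound.* Only the case $n>k$ needs proof. Take the potential from the proof of Theorem 1, and let $\tau=n$ and $p=\Pr(T\ge n)$. By (4), $y_{t+1}\le(1-\lambda)y_t$ in each of the first $n-k$ steps, and $y_t-y_{t+1}\ge\lambda p$ in each of the next $k$. Therefore

$$k\lambda p\ \le\ y_{n-k}-y_n\ \le\ (1-\lambda)^{n-k}.$$

*Attainment.* We construct a process $(Y_t)$ on $\{0,\lambda,\dots,k\lambda\}\cup\{1\}$, with its natural filtration and with $0$ absorbing. If $n\le k$, let $Y_t=\lambda\max\{k-t,0\}$, which first hits $0$ at time $k\ge n$. If $n>k$, start at $Y_0=1$ and proceed as follows until absorption.

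- In each of the first $n-k-1$ steps, stay at $1$ with probability $1-\lambda$, and otherwise move to $0$.
- In the next step, move to $k\lambda$ with probability $(1-\lambda)/(k\lambda)$, and otherwise move to $0$. This is a valid probability because $(k+1)\lambda>1$.
- From then on, decrease by $\lambda$ in each step.

This process first hits $0$ at time $n$ with probability $(1-\lambda)^{n-k}/(k\lambda)$. In both cases, $\mathrm E_t(Y_t-Y_{t+1})=\lambda$ before absorption.

Now set $X_t:=b\big(1-\sqrt{1-Y_t}\big)\in[0,b]$. Then $X_t=0$ exactly when $Y_t=0$, condition (A2) holds, and (5) gives (A1). The state space is finite and $|\Delta_t|\le b$, so (A3) holds with $\eta=1$ and $r=2^b$.

*The supremum.* Theorem 1 bounds it by $\min\{1,e^{1-x}\}$. Conversely, take $b=1$, $\delta=1/k$ and $n=\lfloor xk\rfloor+1$, so that $\Pr(T>xb^2/\delta)=\Pr(T\ge n)$. If $x<1$, then $n\le k$ and the value $1$ is attained. If $x\ge1$, then $n>k$ and the attained value $(1-1/k)^{n-k}$ tends to $e^{1-x}$ as $k\to\infty$. All of these examples satisfy (A3) with the same constants $r=2$ and $\eta=1$. ∎

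**Proof of Theorem 5.** Fix a satisfying assignment. Let $X_t\in[0,N]$ count the variables on which the assignment after $t$ flips agrees with it, and let $T$ be the total number of flips. For $t<T$, both literals of the chosen clause are false, while at least one is true under the fixed assignment. Hence $\Delta_t\in\{-1,1\}$, and $\Delta_t=1$ with conditional probability at least $1/2$. The first part of Corollary 2, with $b=N$, $\delta=1$ and $\tau=sN^2$, gives the claim. ∎
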